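# Does String Length Matter in the Bayes Decision Rule? Repetition Thresholds for Levenshtein Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—The known dominance conditions, under which 0-1 cost and Levenshtein cost lead to the same Bayes decision, fail on long strings even if every symbol is almost certain. We give conditions that do not involve the length. Assume that each position deviates from a seed string with probability at most $\varepsilon$, given any history, and that the size of a deviation has a geometric tail. Assume also that the seed does not contain $K$ consecutive copies of any string. Then the seed is the unique minimizer of the Levenshtein risk if $K\le10^{-9}/\varepsilon$. If all deviations are substitutions, $K\le(1-\delta)\varepsilon^{-1}\ln(1/\varepsilon)$ suffices for fixed $\delta>0$ and small $\varepsilon$. If, in addition, the hypotheses must have the length of the seed, $K\le\varepsilon^{-2+\delta}$ suffices. Counterexamples show that the first bound has the optimal order, the second the optimal leading constant, and the third the optimal exponent.

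**Index Terms**—Bayes decision rule, cost function, Levenshtein distance, median string, power-free strings.

## 1 Introduction

String recognizers usually output the maximum a posteriori (MAP) string, although they are evaluated by edit distance. Minimizing the expected edit distance is much more expensive [4], and it often returns the same string. Schlüter et al. [2] proved that the two decisions agree for every metric cost if the MAP class has probability at least $1/2$. Schlüter, Nussbaum-Thom, and Ney [1], [3] extended this to *cost one dominance*, which also counts the mass at distance one. If $N$ positions are substituted independently with probability $\varepsilon$, cost one dominance requires $N\le(1.15+o(1))/\varepsilon$. In the bigram simulations of [1], however, the rate of agreement changes little with the length, while the share explained by this condition falls.

We therefore ask: at a fixed small uncertainty per symbol, what makes the MAP string lose its exact optimality? We show that length alone never does. The seed must contain a string repeated many times in a row, and we determine how many repetitions can always be tolerated.

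| Deviations | Hypotheses | Critical number of repetitions | Result |
|---|---|---|---|
| substitutions, insertions, deletions | all strings | $\Theta(1/\varepsilon)$ | Theorem 1 |
| substitutions | length $N$ | $\varepsilon^{-2+o(1)}$ | Theorem 2 |
| substitutions | all strings | $(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ | Theorem 3 |

The closest work outside recognition that we know is by Chakraborty, Das, and Krauthgamer [5]. For a uniformly random binary string and insertion-deletion noise of rate $\varepsilon$, they show that a median of three noisy copies is, with high probability, within distance $O(\varepsilon^2N\log(1/\varepsilon))$ of the source. We treat the median of the whole distribution, and obtain exact equality for worst-case power-free seeds and dependent noise. Our proofs are Peierls-type sums over deviations from a reference alignment. Ganesh and Sy [6] use a related device for random strings. We also use the monotonicity of the edit distance table along its diagonals, due to Ukkonen [7].

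Section 2 fixes the model. Section 3 proves the three theorems, and Section 4 gives the matching counterexamples.

## 2 Bayes Decision Rule

Fix an observation, and let $Y$ be a string over a finite vocabulary drawn from the posterior. Let $L$ denote Levenshtein distance. The posterior risk of a string $z$ is $R(z)=\mathbb E\,L(Y,z)$.

Let $s=s_1\cdots s_N$ be a seed string. The posterior is *$\varepsilon$-confident at $s$* if $Y$ can be generated as a concatenation $Y_1\cdots Y_N$ of possibly empty strings with

$$\Pr\big(L(Y_i,s_i)\ge r\mid Y_1,\dots,Y_{i-1}\big)\le\varepsilon^r\quad\text{for all } i \text{ and all } r\ge1.\tag{1}$$

It has *fixed length* if every $Y_i$ is one symbol. In that case we call position $i$ an *error* if $Y_i\ne s_i$, and (1) just bounds the conditional probability of an error by $\varepsilon$.

For an integer $K\ge2$, a string is *$K$-power-free* if it has no substring $u^K$ with $u$ nonempty. A *run* is a maximal substring of equal symbols. We use the standard periodicity argument:

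**(P)** A string of length at least $Kp$ that occurs in another string at two positions $p\ge1$ apart has period $p$, and hence is not $K$-power-free.

Write $\ell=\ln(1/\varepsilon)$. Asymptotic notation refers to $\varepsilon\to0$. It may depend on the parameter $\delta$, but not on the vocabulary, the strings, or the posterior.

For a competitor $z\ne s$, put $\Delta=L(Y,s)-L(Y,z)$. By Jensen's inequality, $R(s)<R(z)$ follows once $\mathbb E\lambda^\Delta<1$ for some $\lambda>1$.

## 3 Power-Free Seeds

Throughout this section, $s$ is $K$-power-free, the posterior is $\varepsilon$-confident at $s$, and $z\ne s$ is fixed.

### 3.1 The No-Return Principle

Append to $s$, $Y$, and $z$ the same infinite string of pairwise distinct new symbols. The padded seed is still $K$-power-free. Cut it into blocks $u_1,u_2,\dots$ of length at least $K$. Let $y_b$ be the part of $Y$ belonging to $u_b$, and let $m_b$ be the sum of $L(Y_i,s_i)$ over that block. Then $L(y_b,u_b)\le m_b$.

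A *node* $(b,j)$ records that $b$ blocks and $j$ symbols of $z$ have been read. Its *history* consists of the $Y_i$ in those blocks. A *step* from $(b-1,j)$ to $(b,j')$, $j'\ge j$, reads $v=z_{j+1}\cdots z_{j'}$. Its *drift* and *gain* are

$$d=|v|-|u_b|,\qquad g=m_b-L(y_b,v).$$

The step is *exact* if $v=u_b$. Exact steps join the nodes into disjoint paths, called *tracks*; a track may be a single node. Exactly one track is infinite, namely the one that matches the new symbols.

A *route* is a path from $(0,0)$ that eventually follows the infinite track. Its *score* is the sum of the gains of its non-exact steps. Its drifts sum to the difference of the unpadded lengths of $z$ and $s$. A route is *convex* if it never returns to a track it has left. In particular, a convex route never leaves the infinite track.

**Lemma 1.** *Some convex route has score at least $\Delta$.*

**Proof.** Truncate the padding at a block boundary. A common suffix does not affect $L$. An optimal alignment of $Y$ with $z$ gives nodes $\nu_0,\dots,\nu_B$, whose steps have costs $L(y_b,v)$ summing to $L(Y,z)$.

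Start at $\nu_0$ and follow the current track to the last $\nu_b$ on it. Take the original step from there, and repeat. After $\nu_B$, follow the infinite track. The resulting route is convex.

Along each portion of a track, the corresponding parts of $s$ and $z$ agree. The original cost of this portion is therefore at least the distance between its parts of $Y$ and $s$. Each retained step costs $m_b-g\ge L(y_b,u_b)-g$. Summing gives $L(Y,z)\ge L(Y,s)-\text{score}$. ∎

A route can leave a long track at arbitrarily many nodes. The next lemma pays for this choice. Let $\sigma$ be a non-exact step of a convex route. Let $a(\sigma)$ be the number of exact steps immediately before $\sigma$, and $a'(\sigma)$ the number of steps remaining on the track that $\sigma$ leaves. For an integer $H\ge1$, set

$$h(\sigma)=\min\{a(\sigma),a'(\sigma)\},\qquad \psi(\sigma)=\max\{1,h(\sigma)/H\}^{-2}.$$

For a given arrival node, the sum of $\psi$ over all departure nodes on its track is at most

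$$2\sum_{h\ge0}\max\{1,h/H\}^{-2}\le6H.\tag{2}$$

**Lemma 2.** *Let $\kappa=4/\sqrt H$. The non-exact steps of a convex route satisfy*

$$\prod_\sigma\psi(\sigma)\,e^{\kappa(1+|d(\sigma)|)}\ge1.$$

**Proof.** List these steps as $\sigma_1,\dots,\sigma_t$, and put $W=\sum_i(1+|d(\sigma_i)|)$. Fix an integer $h\ge1$ and an index $i$ with $h(\sigma_i)\ge h$. Let $i'$ be the next index with $a(\sigma_{i'})\ge h$, or $t+1$ if there is none. Let $W'$ be the part of $W$ contributed by $\sigma_i,\dots,\sigma_{i'-1}$.

Consider the $h$ blocks starting with that of $\sigma_i$. The track left by $\sigma_i$ continues through all of them. In these blocks the route consists of at most $W'$ groups, each made of one non-exact step and $c\ge0$ exact steps. The exact steps of a group run parallel to the old track at a distance $p<W'$. Convexity gives $p\ge1$, so (P) gives $c<p$. Hence $h\le W'^2$.

The index ranges $[i,i')$ are disjoint for different such $i$. So at most $W/\sqrt h$ steps have $h(\sigma)\ge h$, and the same follows for real $h>0$. Thus

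$$-\sum_\sigma\ln\psi(\sigma)\le2\int_H^\infty\frac{W}{\sqrt h}\,\frac{dh}{h}=\kappa W.\qquad∎$$

**Lemma 3.** *Let $\lambda>1$. Let $\tau=0$, or let $\tau$ be arbitrary if $z$ has length $N$. Suppose that, for every node and history,*

$$\mathbb E\sum_{\text{non-exact steps from the node}}\lambda^{g+\tau d}\,e^{1+|d|}\le\frac1{200}.\tag{3}$$

*Then $R(s)<R(z)$.*

**Proof.** Take $H=16$, so that $\kappa=1$. The terms $\tau d$ sum to zero along a route. By Lemmas 1 and 2, $\lambda^\Delta$ is at most the sum, over convex routes, of $\prod_\sigma\psi\,\lambda^{g+\tau d}e^{1+|d|}$.

Since $z\ne s$, every route has $t\ge1$ non-exact steps. It is specified by alternately choosing a departure node and a non-exact step. By (2), (3), and successive conditioning, $\mathbb E\lambda^\Delta\le\sum_{t\ge1}(96/200)^t<1$. ∎

### 3.2 Dominance for Posteriors of Variable Length

**Theorem 1.** *Assume that the posterior is $\varepsilon$-confident at a $K$-power-free string $s$, and that $K\varepsilon\le10^{-9}$. Then $R(s)<R(z)$ for every string $z\ne s$.*

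**Proof.** Use blocks of length $K$, with $\tau=0$ and $\lambda=10^4$. By the triangle inequality, a non-exact step has $g\le2m_b-\max\{1,|d|\}$. By (1), given any history,

$$\mathbb E\lambda^{2m_b}\le(1+2\varepsilon\lambda^2)^K\le e^{0.2}.$$

Moreover, $\sum_{d\in\mathbb Z}\lambda^{-\max\{1,|d|\}}e^{1+|d|}\le18/\lambda$. So (3) holds. ∎

### 3.3 The Gain Within a Substring

From now on the posterior has fixed length. The longer blocks used below can contain many errors, so we need to know when an alignment can profit from them.

In this subsection, $u=u_1\cdots u_n$ denotes the symbols of a substring of the padded seed, with $n\le2\ell/\varepsilon$. Let $y$ be the corresponding part of $Y$, containing $m$ errors. Let $x$ be any fixed infinite string; in applications it is a suffix of the padded $z$. Put

$$g(j)=m-L(y,x_1\cdots x_j),\qquad\gamma=\max\{0,\max_j g(j)\}.$$

Probabilities are conditional on an arbitrary history before $u$. Comparing lengths and applying a union bound give, respectively,

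$$g(j)\le m-|j-n|,\qquad\Pr(m\ge r)\le\frac{(n\varepsilon)^r}{r!}\le\Big(\frac{2e\ell}r\Big)^r.\tag{4}$$

**Lemma 4.** *For small $\varepsilon$, the following hold.*

*(a) $\mathbb E\,\varepsilon^{-\gamma/8}\le2$.*

*(b) Let $w\ge M\ge2$ be integers. There is an exceptional event, determined by $y$ and of probability at most $\Pr(m>M)+O(w^3\ell\varepsilon)$, outside which $m\le M$ and the following holds. If $g(j)\ge0$, then $g(j)=0$, and $x_1\cdots x_j$ arises from $u$ by deleting at most $M$ symbols, each from a run of $u$ that is longer than $w$ and contains an error.*

**Proof.** Let $D_i(j)=L(y_1\cdots y_i,x_1\cdots x_j)$, with $D_i(j)=i-j$ for $j<0$. Let $\mu_i$ be the minimum of row $i$. The usual recurrence shows that $\mu_i$ is nondecreasing. It also shows:

**(∗)** A cell of row $i$ can have value $\mu_{i-1}$ only through a match from a minimizing cell of row $i-1$.

Fix integers $k\ge1$ and $w\ge0$. The *profile* of row $i$ is the function $d\mapsto\min\{D_i(i+d),k+1\}$. It starts as $\min\{|d|,k+1\}$ and is nondecreasing in $i$ [7]. Hence it changes at most $(k+1)^2$ times.

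Call row $i$ *stable* if $i+w\le n$ and continuing $y_1\cdots y_{i-1}$ by $u_i\cdots u_{i+w}$ would leave the profile unchanged. Stability is determined before $y_i$ is revealed. If $i\le n-w$ is unstable, then rows $i,\dots,i+w$ contain an error or a change of profile. So when $m\le k$, there are at most $6(w+1)k^2$ unstable rows. The number $U$ of errors in unstable rows therefore satisfies

$$\Pr(m\le k,\ U\ge r)\le\big(6(w+1)k^2\varepsilon\big)^r.\tag{5}$$

Suppose that row $i$ is stable and $D_{i-1}(j')=\mu_{i-1}\le k$. Under the error-free continuation, this diagonal keeps its value. By (∗),

$$x_{j'+1}\cdots x_{j'+w+1}=u_i\cdots u_{i+w}.\tag{6}$$

If $i$ is an error, no minimizing cell can therefore match $y_i$, and so $\mu_i\ge\mu_{i-1}+1$. It follows that $\gamma\le U$ whenever $m\le k$.

For (a), take $w=0$ and $k=\lfloor\varepsilon^{-1/4}\rfloor$. By (4), (5), and $\gamma\le m$,

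$$\mathbb E\,\varepsilon^{-\gamma/8}\le1+\sum_{r\ge1}(6\varepsilon^{3/8})^r+\sum_{r>k}\big(2e\ell\varepsilon^{-1/8}/r\big)^r=1+o(1).$$

For (b), take $k=M$. Exclude the events that $m>M$, that $U\ge1$, and that two errors are at distance at most $w$. The last has probability at most $nw\varepsilon^2$. Let $n_i$ count the errors up to row $i$. Then $\mu_i\ge n_i$ for all $i$, so $g\le0$. Call the cell $(i,j)$ *tight* if $D_i(j)=n_i$.

We claim that a tight cell $(i,j)$ with $i\ge1$ has a tight predecessor $(i-1,j')$ of the following kind.

- If $i$ is not an error, then $j'=j-1$ and $x_j=u_i$.
- If $i$ is an error, then either $j'\in\{j,j-1\}$, or $j'=j-2$ and $x_j=y_i$.

The first case is (∗). In the second, the value cannot come from an insertion, since $\mu_i\ge n_i$. A deletion or substitution gives $j'=j$ or $j'=j-1$. There remains a match $x_j=y_i$ with $D_{i-1}(j-1)=n_i$. By stability, the cell $(i,j)$ would also have value $n_i$ with $u_i$ in place of $y_i$. As $x_j\ne u_i$, that value would come from a deletion, giving $j'=j$, or from an insertion. In the latter case, (∗) applied to the cell $(i,j-1)$ gives $j'=j-2$. This proves the claim.

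If $g(j)=0$, we obtain a chain of tight cells $(i,j_i)$ from $(0,0)$ to $(n,j)$. At an error $i$, equation (6) holds with $j'=j_{i-1}$. The next $w$ rows are error-free, so $x_{j_i+1}\cdots x_{j_i+w}=u_{i+1}\cdots u_{i+w}$. Comparing with (6) leaves three possibilities.

- If $j_i=j'+1$, row $i$ reads $u_i$.
- If $j_i=j'$, then $u_i=\dots=u_{i+w}$. One symbol is deleted from a run longer than $w$ that contains the error.
- If $j_i=j'+2$, row $i$ reads $u_iu_{i+1}$, where $u_{i+1}=y_i\ne u_i$. The run starting at $i+1$ is lengthened.

Since $M\le w$, no run disappears. It remains to exclude lengthened runs. There are at most $2M+1$ values of $j$ with $|j-n|\le M$. For each, suppose that $x_1\cdots x_j$ has the run symbols of $u$ and that some run is longer than in $u$. Then exclude an error immediately before the first such run of $u$. This adds at most $(2M+1)\varepsilon$ to the exceptional probability. ∎

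### 3.4 Dominance Among Strings of Equal Length

**Theorem 2.** *For every $\delta\in(0,1)$, the following holds for all sufficiently small $\varepsilon$. If a fixed-length posterior is $\varepsilon$-confident at a $K$-power-free string $s$ with $K\le\varepsilon^{-2+\delta}$, then $R(s)<R(z)$ for every $z\ne s$ of the same length.*

**Proof.** We may take $K=\lfloor\varepsilon^{-2+\delta}\rfloor$. Use blocks of length $K$, and cut each into $P\le3\varepsilon^{-1+\delta/2}$ pieces of length at most $\varepsilon^{-1+\delta/2}$. Set

$$M=w=\lceil4/\delta\rceil,\qquad\tau=\frac1{2M+2},\qquad\lambda=\varepsilon^{-\delta/(4M)}.$$

An optimal alignment splits a step into pieces whose gains and drifts add up. Call a piece *exceptional* if the event of Lemma 4(b) occurs for its starting position in $z$. On a piece, $\Pr(m\ge r)\le\varepsilon^{\delta r/2}$, so this event has probability at most $\varepsilon^{1-o(1)}$.

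Consider a nonexceptional piece. If it is read exactly, then $g=d=0$. If $d<0$, then $g\le0$. In all other cases $g\le\min\{-1,M-d\}$, which implies $g\le-2\tau d$. So a nonexceptional piece that is not read exactly satisfies

$$g+\tau d\le-\tau\max\{1,|d|\}.\tag{7}$$

For exceptional pieces, use $g+\tau d\le m-|d|/2$. For each starting position and history,

$$\mathbb E\Big[\mathbf 1_{\rm exc}\sum_d\lambda^{g+\tau d}e^{|d|}\Big]\le2\lambda^M\varepsilon^{1-o(1)}+2\sum_{r>M}(\lambda\varepsilon^{\delta/2})^r\le X,$$

where $X=\varepsilon^{1-\delta/4-o(1)}$.

By (7), non-exact steps without exceptional pieces contribute $O(\lambda^{-\tau})$ to (3). For a step with $r\ge1$ exceptional pieces, record which pieces they are, their drifts, and the total drifts of the $r+1$ remaining groups of pieces. These data determine the end node of the step and the starting position of each exceptional piece.

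By (7), a group of total drift $d$ contributes a factor at most $(e\lambda^{-\tau})^{|d|}$. These factors sum to at most $2$ over $d$. Successive conditioning now bounds the left side of (3) by

$$O(\lambda^{-\tau})+2e\sum_{r\ge1}(2PX)^r=o(1),$$

since $PX\le\varepsilon^{\delta/4-o(1)}$. Lemma 3 applies. ∎

### 3.5 Dominance Among All Strings

If the hypothesis may be shorter than $s$, an error inside a run can be deleted at the price of substituting it. Shortening a run of length $K$ is then penalized only when the run is error-free, which can have probability as small as $(1-\varepsilon)^K$. It can be rewarded with probability of order $\varepsilon$. The next theorem shows that this balance sets the threshold for all seeds and competitors.

**Theorem 3.** *For every $\delta\in(0,1)$, the following holds for all sufficiently small $\varepsilon$. If a fixed-length posterior is $\varepsilon$-confident at a $K$-power-free string $s$ with $K\le(1-\delta)\varepsilon^{-1}\ln(1/\varepsilon)$, then $R(s)<R(z)$ for every string $z\ne s$ of any length.*

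**Proof.** Take $K=\lfloor(1-\delta)\ell/\varepsilon\rfloor$. Let each block be the shortest piece of length at least $K$ whose last two symbols differ. Runs are shorter than $K$, so blocks have length at most $2K$, and Lemma 4 applies to them. Set

$$\eta=\delta/20,\quad\lambda=\varepsilon^{-\eta},\quad q=\tfrac12\varepsilon^{1-\delta},\quad H=\lceil\varepsilon^{-4}\rceil,\quad\kappa=4/\sqrt H,$$

$$J=\lceil7/\eta\rceil,\quad M=\lceil\ell^2\rceil,\quad T=(4M)^J,\quad w=T+M.$$

Then $M$, $T$, and $w$ are $\varepsilon^{-o(1)}$. By (4), $\Pr(m>M)$ is smaller than every power of $\varepsilon$. The exceptional event at any node thus has probability at most $\varepsilon^{1-o(1)}$.

**Step 1: Regular steps.** A *shortening* is a non-exact step whose string arises from the block by deleting at most $M$ symbols from runs longer than $w$. Exact steps and shortenings are called *regular*. They have three properties.

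(R1) *At most one regular step leaves a node $(b,j)$. Its end depends on $j$ only through the run of $z$ containing $z_{j+1}$.*

Indeed, the string read has the same number $k\ge2$ of runs as the block, and its last run has length one. It therefore ends at the first position of the $(k-1)$th subsequent run of $z$.

(R2) *Two different regular steps with the same end cannot both start at nodes entered by regular steps.*

Otherwise, let $j<\tilde j$ be their starting positions. Both are first positions of runs, while $j+1$ and $\tilde j+1$ lie in one run. Hence $\tilde j=j+1$ and $z_j\ne z_{\tilde j}$. But both symbols equal the last symbol of the preceding block.

(R3) *Two regular paths of $p$ steps that start $p$ apart at the same block boundary meet, provided $1\le p\le T$.*

By (P), they are not both exact throughout. In the first block where one of them takes a shortening, they still start $p$ apart. Both read the block unchanged up to its first run longer than $w$. Then both read more than $w-M=T$ copies of that run's symbol. These two stretches of $z$ overlap, so they lie in one run. As in (R1), the steps have the same end.

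**Step 2: Free steps and jumps.** A step is *free* if it is exact, or if it is a shortening with $g=0$. Every other step is a *jump*. A jump is *lucky* if $g\ge0$, and *long* if $|d|>2M$. The *free path* from a node is the maximal path of free steps starting there. It is unique by (R1).

By Lemma 4(b), a lucky jump requires the exceptional event. Outside that event, a given shortening can be free only if a specified run contains an error. So, given any history, a shortening is free with probability at most

$$1-(1-\varepsilon)^K+\varepsilon^{1-o(1)}\le1-q.\tag{8}$$

Give exact steps weight $1$, and all other steps weight $\lambda^ge^{\kappa(1+|d|)}$. The weight of a path is the product of the weights of its steps. A free step has weight at most $\beta=e^{\kappa(1+M)}$, where $\beta\le1+q/2$ and $\beta^T\le2$.

By (4) and $\kappa m=o(1)$, the total weight $Z$ of the jumps from a node is $O((m+1)\lambda^\gamma)$. The jumps with $g\le-1$ contribute $O((m+1)/\lambda)$. Apply Hölder's inequality with exponents $1/\eta$, $1/(8\eta)$, and $1/(1-9\eta)$. With (4) and Lemma 4(a), it gives

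$$\mathbb E[Z\mathbf 1_A]\le\varepsilon^{-o(1)}\Pr(A)^{1-9\eta}$$

for every event $A$. Given any history, the expected total weight of the jumps from a node is therefore bounded as follows.

- For lucky jumps, it is at most $\varepsilon^{1-9\eta-o(1)}$.
- For all jumps, it is at most $\theta=\varepsilon^{\eta-o(1)}$.
- For long jumps, it is smaller than every power of $\varepsilon$. Here we take $A=\{m>M\}$, and note that on its complement long jumps weigh $O(\lambda^{-M})$ in total.

**Step 3: Episodes.** An *episode* is a path of $T$ steps beginning with a jump. It is *heavy* if it contains at least $J$ jumps or a long jump. An episode from a given node is determined by the positions and ends of its jumps. Those with jumps at $t$ prescribed positions have expected total weight at most $2\theta^t$.

Summing over positions, and using Step 2, gives the following bounds for the episodes from any node, given any history.

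- (E1) Heavy episodes have expected total weight at most $\varepsilon^6$, since $\eta J\ge7$.
- (E2) Episodes with a lucky jump have expected total weight at most $\varepsilon^{1-\delta/2}$, since $9\eta<\delta/2$.
- (E3) Episodes without lucky or long jumps have total weight at most $2\sum_{t\ge1}(2T(4M+1)/\lambda)^t=\varepsilon^{\eta-o(1)}$, for every outcome.
- (E4) All episodes together have expected total weight at most $2\sum_{t\ge1}(T\theta)^t=o(1)$.

**Step 4: Where episodes can start.** Scores are integers bounded above by $N$, so we may choose a convex route of maximal score. Split it into *legs*, each a possibly empty path of free steps followed by an episode, and a final infinite free path.

Consider an episode of this route that starts at $\nu$ and is not heavy. We claim:

(i) The track of $\nu$ ends fewer than $T$ steps after $\nu$.

(ii) If the episode has no lucky jump and $\nu$ is not entered by a jump, then the free path from $\nu$ has fewer than $T$ steps.

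If either conclusion fails, the free path $\Gamma$ from $\nu$ has at least $T$ steps. Put $k_i=(4M)^i$. One of the $J$ ranges of step numbers $(k_i,k_{i+1}]$, $0\le i<J$, contains no jump of the episode. At its start, the route and $\Gamma$ are at most $3Mk_i\le k_{i+1}-k_i\le T$ apart. By (R3), they meet at a node $\nu'$ after $\nu$ within the episode.

If (i) fails, then $\nu'$ lies on the track of $\nu$. This contradicts convexity.

In the situation of (ii), the route scores at most $-1$ between $\nu$ and $\nu'$. Replacing this part by $\Gamma$ increases the score. The new route therefore cannot be convex: it leaves some track at a node $\alpha$ and first returns at a node $\alpha'$.

The track continues beyond $\alpha$, so by (R1) the step taken at $\alpha$ is not regular and does not belong to $\Gamma$. Since the old route was convex, $\alpha$ lies strictly before $\nu$, and $\alpha'$ strictly between $\nu$ and $\nu'$. Thus $\alpha'$ is entered both by a shortening of $\Gamma$ and by an exact step of the track. The start of the shortening is entered by a regular step, by the hypothesis on $\nu$. So is the start of the exact step, since the track extends back to $\alpha$. This contradicts (R2) and proves (ii).

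Consequently, every leg of the chosen route has one of four types.

- **A.** Its episode is heavy and starts on a finite track.
- **B.** Its episode has a lucky jump and starts fewer than $T$ steps before the end of a track.
- **C.** Its episode has no lucky or long jump, and the free path from the episode's start has fewer than $T$ steps.
- **D.** It is not the first leg, and it begins directly with its episode.

Each condition depends only on blocks up to the end of the leg.

**Step 5: Summation.** Multiply the weight of each leg by the factor $\psi$ of its first jump. In this factor, count only those preceding exact steps that lie within the leg, which can only increase $\psi$. Omit the other factors $\psi\le1$. By Lemmas 1 and 2, $\lambda^\Delta$ is at most the product of the weights of the legs and of the final free path.

Fix the starting node of a leg and its history. The maximal regular path from this node is deterministic. Suppose that it visits $n$ finite tracks, numbered $0,\dots,n-1$. Let $\pi_k$ be the probability that the free path reaches track $k$, and $\pi_n$ the probability that it reaches the infinite track. Put $Q=1-\pi_n$.

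By (8), $\pi_{k+1}\le(1-q)\pi_k$. Hence $Q\ge1-(1-q)^n$, and

$$S:=\sum_{k<n}\beta^k\pi_k\le\sum_{k<n}(1-q/2)^k\le\frac{2Q}q.$$

By (2) and (E1), legs of type A have expected total weight at most $6H\varepsilon^6S=o(1)Q$. By (E2), those of type B contribute at most $T\varepsilon^{1-\delta/2}S=o(1)Q$.

For type C, suppose that the free path ends on track $k$. The episode must start at one of its last $T$ nodes, each reached with weight at most $\beta^k$. By (E3) and summation by parts, the contribution is at most

$$T\varepsilon^{\eta-o(1)}\sum_{k<n}\beta^k(\pi_k-\pi_{k+1})\le T\varepsilon^{\eta-o(1)}\big(Q+(\beta-1)S\big)=o(1)Q.$$

Type D contributes $o(1)$ by (E4). A final infinite free path has expected weight at most $\beta^n\pi_n\le1$.

Let $Q_0$ be the value of $Q$ at $(0,0)$. Since $z\ne s$, the track of this node is finite, so $Q_0\ge q>0$. For some $\rho=o(1)$, first legs contribute at most $\rho Q_0$, and later legs at most $\rho$ given any history. A route without legs has score zero, and it exists with probability $1-Q_0$. Successive conditioning gives

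$$\mathbb E\lambda^\Delta\le1-Q_0+Q_0\sum_{t\ge1}\rho^t<1.\qquad∎$$

### 3.6 Discussion

The theorems concern a seed, which need not be the MAP string under (1) alone. It is the MAP string in the locally dependent model of [1] when the emissions are confident.

**Corollary 1.** *Let $p(w_1^N)\propto\prod_ip_i(w_i)\,p(w_i\mid w_{i-1})$, with normalized emission distributions $p_i$. Assume that all bigram probabilities are positive and within a factor $B$ of each other, and that $p_i(s_i)\ge1-\alpha$ for all $i$. Put $\varepsilon=B^2\alpha/(1-\alpha)$, and assume $\varepsilon<1/2$. Then $s$ is the unique MAP string, and the posterior is $\varepsilon$-confident at $s$. In particular, 0-1 cost and Levenshtein cost give the same decision whenever $s$ and $\varepsilon$ satisfy one of Theorems 1–3, within that theorem's set of hypotheses.*

**Proof.** Given all other positions, the odds of an error at $i$ are at most $\varepsilon$. Correcting an error thus strictly increases any positive posterior probability. Averaging over the later positions gives (1). ∎

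Every string of length $N$ is $(N+1)$-power-free. Theorem 3 therefore also covers *every* seed up to length $(1-\delta)\ell/\varepsilon$, for small $\varepsilon$. For independent errors of probability $\varepsilon$, this lowers the sufficient MAP probability from the value $1/2$ of [2] to $\varepsilon^{1-\delta}$.

## 4 Counterexamples

In all three examples the positions are independent, $\varepsilon$ is small, and the posterior is $\varepsilon$-confident at its MAP string $s$. Since $s$ is $(N+1)$-power-free, its length bounds the corresponding threshold from above.

### 4.1 Variable Length

Let $s=0^N$ with $N=\lceil0.7/\varepsilon\rceil$, and delete each symbol with probability $\varepsilon$. Since $N\varepsilon<1-\varepsilon$, the MAP string is $s$. However,

$$R(0^{N-1})-R(s)=2(1-\varepsilon)^N-1<0.$$

So Theorem 1 is optimal up to the constant.

### 4.2 Fixed Length, Arbitrary Hypotheses

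Let $s=0^a1^b$ with $a=\lceil(\ell+1)/\varepsilon\rceil$ and $b=\lceil1/\varepsilon\rceil$. Flip each bit with probability $\varepsilon$, and let $m$ be the number of errors.

First, $L(Y,s)=m$. An alignment splits $Y$ into parts $y'$ and $y''$ that are aligned with the two runs. Its cost is at least the number of ones in $y'$, plus the number of zeros in $y''$, plus $\big||y'|-a\big|$. This sum is at least $m$.

Now take $z=0^{a-1}1^b$. Always $L(Y,z)\le m+1$. If the first run has an error, deleting it gives $L(Y,z)\le m$. If position $a$ is an error and the second run also has one, keep the former and delete the latter. This gives $L(Y,z)\le m-1$. Hence

$$R(z)-R(s)\le(1-\varepsilon)^a-\varepsilon\big(1-(1-\varepsilon)^b\big)\le\varepsilon(2/e-1)<0.$$

Here $N=(1+o(1))\ell/\varepsilon$, so the leading constant in Theorem 3 is optimal.

### 4.3 Fixed Length, Hypotheses of Equal Length

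Use the vocabulary $\{0,1,2,3,\#\}$. Let $s=0^a1(2323)^c$ with $a=\lceil4\ell/\varepsilon\rceil$ and $c=\lceil3\ell/\varepsilon^2\rceil$. The only possible errors are the following, each with probability $\varepsilon$.

- Each of the positions $1,\dots,a-1$ and $a+1$ may become $\#$.
- Position $a$ may become $1$.
- Each of the two middle symbols of a group $2323$ may change between $2$ and $3$.

Again $L(Y,s)=m$. Each $\#$ needs an edit. An error in a group turns one of its halves into $22$ or $33$. Neither occurs in $s$, so that half needs an edit inside it. A $1$ at position $a$ is either edited or matched to $s_{a+1}$, and the latter forces an insertion before it. All these edits are distinct.

Take $z=0^{a-2}1(23)^{2c+1}$, which has the length of $s$. Always $L(Y,z)\le m+4$. Let $G$ be the event that the first $a-1$ positions contain at least two errors and that some group reads $2233$. Its complement has probability $O(\varepsilon^3)$.

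On $G$, delete two symbols $\#$, turn $2233$ into $232323$ by two insertions, and substitute the other errors. This gives $L(Y,z)\le m$. If positions $a$ and $a+1$ are also errors, keep $Y_a$ and let $Y_{a+1}$ be one of the two deleted symbols. This gives $L(Y,z)\le m-1$. Therefore

$$R(z)-R(s)\le4\big(1-\Pr(G)\big)-\varepsilon^2\Pr(G)<0.$$

Here $N=O(\ell/\varepsilon^2)$, so the exponent in Theorem 2 is optimal.

## 5 Conclusions and Outlook

For confident posteriors, a seed without long repetitions is exactly optimal for Levenshtein cost at every length, even when its posterior probability is exponentially small. The number of repetitions that can be tolerated depends on whether the posterior and the hypotheses may vary in length.

The thresholds are worst-case statements, and a particular repetitive seed may remain optimal beyond them. The constants were not optimized and do not cover practical error rates. Two questions remain open. One is the factor $\varepsilon^{-o(1)}$ between Theorem 2 and Section 4.3. The other is what survives when (1) fails at a small fraction of the positions.
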